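\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{asm}{Assumption}
\newtheorem{propos}{Proposition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{clr}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\eliminf}{ess\,lim\,inf}
\DeclareMathOperator*{\elimsup}{ess\,lim\,sup}

\begin{document}

\title{On the stochastic shallow lake with a locally integrable recycling rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic shallow lake problem assuming only that the recycling rate is nonnegative and locally integrable on $(0,\infty)$. First, we give an integral test that is necessary and sufficient for the value function to be finite. When it holds, we construct an optimal feedback and characterise the value function as the unique viscosity solution of the Hamilton-Jacobi-Bellman equation under growth conditions that are necessary and sufficient for comparison with it. Finally, we consider rates that have an affine bound with slope less than the loss rate and satisfy a one-sided condition, for instance by having left limits. For these we prove convergence, as the noise vanishes, to the deterministic value function at its continuity points. The limit may be discontinuous, and without the one-sided condition it may fail to exist.
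\end{abstract}

\section{Introduction}

A shallow lake receives phosphorus from the farms and towns around it, loses part of it, and gets some back from its own sediments. In the standard model, which goes back to \cite{CLB}, the phosphorus content obeys
\begin{equation}\label{sde}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)dt+\sigma x(t)\,dW_t,\qquad x(0)=x\ge0 .
\end{equation}
Here $u>0$ is the load, $b>0$ the loss rate, $r$ the recycling rate and $\sigma$ the noise intensity. A planner weighs the use of the lake as a waste sink against the ecological damage. With a weight $c>0$ and a discount rate $\rho>0$, the benefit and the value function are
\begin{equation}\label{value}
J(x;u)=\EE\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)dt,\qquad V(x)=\sup_u J(x;u).
\end{equation}
The associated Hamilton-Jacobi-Bellman (HJB) equation is
\begin{equation}\label{HJB}
\rho V-(r(x)-bx)V'+\ln(-V')+cx^2+1-\tfrac12\sigma^2x^2V''=0 .
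\end{equation}

For $\sigma=0$ and smooth sigmoid recycling, the equilibria and Skiba points of the problem were analysed by \cite{MXZ} and \cite{W}, the value function by \cite{KZ}, and the existence of optimal controls by \cite{Bar}. A hybrid version, in which the dynamics switches at a threshold, was studied by \cite{RSE}.

For $\sigma>0$, \cite{KLS} characterised $V$ as the constrained viscosity solution of \eqref{HJB} when $r(x)=x^2/(1+x^2)$. \cite{KL23} extended this to rates that are locally Lipschitz and nondecreasing, vanish at $0$, lie below $(b+\rho)x$ near $0$, and have an expansion $r_\infty-C/x+o(1/x)$ at infinity. Their comparison principle concerns strictly decreasing functions. It requires the subsolution to have slope bounded away from zero and the supersolution to grow at most quadratically. For a subclass of $C^1$ rates, \cite{KL24} relaxed the growth to any power below a critical exponent $k>2$, included $\sigma=0$, and proved that optimal controls exist. These results exclude the step function in the numerical study of \cite{KL23}, and all nonmonotone or unbounded rates. The theory of \cite{dF} allows measurable coefficients, but needs nondegenerate noise and data that are locally bounded uniformly in the control. Both requirements fail here.

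The present work removes all of the above conditions on $r$ when $\sigma>0$, keeping only $r\ge0$ and local integrability. Theorem \ref{main} determines exactly when $V$ is finite, and then solves the control problem. Theorem \ref{comp} determines exactly which subsolutions lie below $V$ and which supersolutions lie above it. It assumes no monotonicity, no gradient bound and no differential inequality at $x=0$. Under the stronger Assumption \ref{A2}, which still allows discontinuous and nonmonotone rates, Theorem \ref{zero} describes the deterministic value function and identifies it with the small noise limit. The results and their proofs are in Section \ref{analytic}. Section \ref{examples} shows three phenomena that do not occur for smooth sigmoid rates: superquadratic growth of $V$, a discontinuous small noise limit, and the absence of a limit.

Several tools are borrowed. The variation of constants estimates, and the use of an increasing solution of a linear equation as a barrier, come from \cite{KLS}. Sobolev test functions come from \cite{CCKS}. The logarithmic penalty at an inaccessible boundary is a standard device. Multiplying the equation by functions of the gradient, as in Lemma \ref{limit}, is in the spirit of \cite{T}. For related first order problems, see \cite{CS} on measurable Hamiltonians and \cite{BBCI} on vanishing viscosity across an interface.

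\section{Analytical Results}\label{analytic}

Let $W$ be an $\mathcal F_t$-Brownian motion on a filtered probability space with the usual conditions. The following assumption is in force throughout.

\begin{asm}\label{A1}
The rate $r:[0,\infty)\to[0,\infty)$ is Borel measurable and integrable on compact subsets of $(0,\infty)$.
\end{asm}

For such rates a control need not determine its path, so the supremum in \eqref{value} is taken over \emph{admissible pairs}, with $\sup\emptyset=-\infty$. A pair consists of a progressively measurable $u>0$ and a continuous adapted $x(\cdot)\ge0$. It is admissible if $u+r(x(\cdot))$ is a.s.\ locally integrable on $[0,\infty)$, \eqref{sde} holds, and $\EE\int_0^\infty e^{-\rho t}\ln^+u\,dt<\infty$. For the rates of \cite{KL23} this gives the usual value function.

Put $a(x)=\frac12\sigma^2x^2$ and $m(x)=bx-r(x)$. Let $h(p)=\inf_{u>0}(up-\ln u)$, which equals $1+\ln p$ for $p>0$ and $-\infty$ for $p\le0$. Equation \eqref{HJB} reads $F[V]=0$, where
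\[
L\phi=a\phi''-m\phi',\qquad F[\phi]=\rho\phi-L\phi+h(-\phi')+cx^2 .
\]
We write $\cW$ for the $C^1$ functions with locally absolutely continuous derivative, on $(0,\infty)$ or on a subinterval.

An upper semicontinuous $w:(0,\infty)\to\RR$ is a (viscosity) \emph{subsolution} if there are no $x_0$, $\eps>0$ and $\phi\in\cW$ such that $\phi$ touches $w$ from above at $x_0$ and $F[\phi]\ge\eps$ a.e.\ near $x_0$. A lower semicontinuous $v:(0,\infty)\to\RR$ is a \emph{supersolution} if, likewise, no $\phi\in\cW$ touches it from below with $F[\phi]\le-\eps$ a.e.\ nearby. A \emph{viscosity solution} is both. For continuous $r$ and $C^2$ test functions these are the usual notions.

For $\sigma>0$, let $k>1$ be the positive root of $\frac12\sigma^2k(k-1)-bk=\rho$. Define $\psi\in\cW$ by
\[
\psi(x)=x^k\ \text{ on }(0,1],\qquad L\psi=\rho\psi\ \text{ a.e.\ on }(1,\infty).
\]
Since
\begin{equation}\label{div}
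L\phi=\frac a\omega(\omega\phi')',\qquad \omega(x)=\exp\Big(-\int_1^x\frac ma\Big),
\end{equation}
we have $\psi,\psi'>0$. Since $r\ge0$, we have $L\psi\ge\rho\psi$ a.e. For $x>0$, set
\[
\Gamma(x)=\int_0^\infty 2y\min\Big\{1,\frac{\psi(x)}{\psi(y)}\Big\}dy=x^2+2\psi(x)\int_x^\infty\frac{y\,dy}{\psi(y)} .
\]

\subsection{Statements}

The first theorem shows that one integral governs both the control problem and the HJB equation.

\begin{thm}\label{main}
Let $\sigma>0$ and let Assumption \ref{A1} hold. The following are equivalent.
\begin{enumerate}[label=\upshape(\alph*)]
\item $V(x)>-\infty$ for some $x\ge0$.
\item The function $\psi$ satisfies
\begin{equation}\label{test}
\int_1^\infty\frac{y\,dy}{\psi(y)}<\infty .
\end{equation}
\item There is a subsolution $w$ such that
\begin{equation}\label{subc}
\liminf_{x\to0}w(x)<+\infty\qquad\text{and}\qquad\liminf_{x\to\infty}w(x)=-\infty .
\end{equation}
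\end{enumerate}
If they hold, then:
\begin{enumerate}[label=\upshape(\roman*)]
\item $V$ is finite and locally Lipschitz on $[0,\infty)$. On $(0,\infty)$ it belongs to $\cW$, satisfies $V'<0$, and solves \eqref{HJB} a.e.\ and in the viscosity sense.
\item $C^{-1}\Gamma-C\le -V\le C(1+\Gamma)$ on $(0,\infty)$ for some $C>0$, and $V=o(\psi)$ at infinity.
\item An optimal pair exists for every $x\ge0$. An admissible pair is optimal if and only if $u(t)=-1/V'(x(t))$ holds $dt\otimes\PP$-a.e.
\item If $r$ is continuous at $0$, then $V\in C^1([0,\infty))$ and
\[
\rho V(0)-r(0)V'(0)+\ln(-V'(0))+1=0 .
\]
\end{enumerate}
\end{thm}

A function touching $V$ from above at $0$ has slope at least $V'(0)$. So for continuous $r$, parts (i) and (iv) show that $V$ is a constrained viscosity solution on $[0,\infty)$. The next theorem is the comparison principle.

\begin{thm}\label{comp}
Let $\sigma>0$ and let Assumption \ref{A1} and \eqref{test} hold.
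\begin{enumerate}[label=\upshape(\roman*)]
\item A subsolution $w$ satisfies $w\le V$ on $(0,\infty)$ if and only if \eqref{subc} holds.
\item A supersolution $v$ satisfies $v\ge V$ on $(0,\infty)$ if and only if
\begin{equation}\label{supc}
\limsup_{x\to\infty}\frac{v(x)}{\psi(x)}\ge0 .
\end{equation}
\end{enumerate}
Hence $V$ is the only viscosity solution that satisfies \eqref{subc} and \eqref{supc}. If $r$ is continuous on $(0,\infty)$, the same holds when sub- and supersolutions are defined with $C^2$ test functions only.
\end{thm}

\begin{rmk}
If $r$ is bounded, then $\psi\asymp x^k$ by Lemma \ref{ric} below, and \eqref{test} becomes $\sigma^2<\rho+2b$. The two theorems therefore contain Theorems 2.1 and 2.2 of \cite{KL23}, and the case $\sigma>0$ of Theorems 2 and 3 of \cite{KL24}. Condition \eqref{supc} cannot be replaced by $v=O(\psi)$, because $V-\eps\psi$ is a supersolution for every $\eps>0$.
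\end{rmk}

The value function is stable under weak convergence of the rates. This covers the approximation of a step function by hyperbolic tangents in \cite{KL23}. A superscript indicates the rate.

\begin{clr}\label{stab}
Let $\sigma>0$ and let $r_n,r,\bar r$ satisfy Assumption \ref{A1}. Suppose that $r_n\le\bar r$, that $\bar r$ satisfies \eqref{test}, and that $\int_1^xr_n\to\int_1^xr$ for all $x>0$. Then $V^{r_n}\to V^r$ in $C^1_{\rm loc}(0,\infty)$.
\end{clr}

We now let the noise vanish and write $V_\sigma$ for $V$. The function $V_0$ is defined by \eqref{value} with $\sigma=0$ and deterministic pairs.

\begin{asm}\label{A2}
The rate $r$ has the following properties.
\begin{enumerate}
\item $r(x)\le r_0+b_0x$ for all $x\ge0$, where $r_0\ge0$ and $0\le b_0<b$.
\item For every $y>0$, either $\eliminf_{x\uparrow y}m(x)>0$ or $\elimsup_{x\uparrow y}m(x)\le0$.
\item For every $y>0$, $r(y)\ge\eliminf_{x\to y}r(x)$.
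\end{enumerate}
\end{asm}

The second property holds whenever $r$ has left limits, and also for every measurable $r$ with $r(x)\le b_0x$. The third is a normalisation. It holds for continuous and for monotone rates, and it can always be achieved by changing $r$ on a null set, which does not affect $V_\sigma$ for $\sigma>0$.

\begin{thm}\label{zero}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\cS$ be the set of Lipschitz functions $v$ on $[0,\infty)$ with $\rho v+mv'+h(-v')+cx^2\ge0$ a.e. Then $V_0$ is finite and nonincreasing on $(0,\infty)$, and for every $x>0$,
\[
V_0(x+)\le\liminf_{\sigma\to0}V_\sigma(x)\le\limsup_{\sigma\to0}V_\sigma(x)\le V_0(x-)=\inf_{v\in\cS}v(x).
\]
\end{thm}

Section \ref{examples} shows that $V_0$ may jump, and that the second property in Assumption \ref{A2} cannot be dropped.

\subsection{Proofs}

Until the proof of Theorem \ref{zero}, $\sigma>0$ is fixed. The letter $C$ denotes constants that may change from line to line, and differential inequalities are meant a.e. We begin with two elementary lemmas.

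\begin{lemma}\label{ric}
Let $\phi,\tilde\phi$ be positive, with positive derivatives, on $[x_1,\infty)$, where $x_1>0$. Suppose that they solve $L\phi=\rho\phi$ with locally integrable rates $r$ and $\tilde r$ respectively. If $\int_{x_1}^\infty(r-\tilde r)^+x^{-2}dx<\infty$, then $\tilde\phi\le C\phi$.
\end{lemma}

\begin{proof}
Put $z=\phi'/\phi$, $\tilde z=\tilde\phi'/\tilde\phi$ and $\delta=\ln(\tilde z/z)$. From $(\ln z)'=\rho/(az)+m/a-z$ we get
\[
\delta'=\frac\rho a\Big(\frac1{\tilde z}-\frac1z\Big)-(\tilde z-z)+\frac{r-\tilde r}a,\qquad\text{so}\qquad(\delta^+)'\le-(\tilde z-z)^++\frac{(r-\tilde r)^+}a .
\]
Thus $(\tilde z-z)^+$ is integrable, and $\ln(\tilde\phi/\phi)$ is bounded above.
\end{proof}

\begin{lemma}\label{max}
\begin{enumerate}[label=\upshape(\roman*)]
\item If $f\in\cW$, $f'<0$ and $F[f]\le0$ (resp.\ $\ge0$), then $f$ is a subsolution (resp.\ supersolution).
\item Let $\phi\in\cW$ on $[\alpha,\beta]\subset(0,\infty)$. If $F[\phi]\ge0$, a subsolution that lies below $\phi$ at $\alpha$ and $\beta$ does so on $[\alpha,\beta]$. If $F[\phi]\le0$, the same holds for a supersolution lying above $\phi$.
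\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $\phi$ touches $f$ from above at $x_0$ and $F[f]-F[\phi]\le-\eps$ nearby. The function $D=f-\phi$ and its derivative vanish at $x_0$. The lower order terms of $F$ are continuous there, so $LD\ge\eps/2$ near $x_0$. By \eqref{div}, $D>0$ in a punctured neighbourhood of $x_0$, a contradiction. The other case is symmetric.

(ii) If $d=\max(w-\phi)>0$, then $\phi+d$ touches the subsolution $w$ from above at an interior point, and $F[\phi+d]\ge\rho d$. This is impossible. The other case is symmetric.
\end{proof}

We shall use three barriers. For $p,M\ge1$, let
\[
g_{p,M}(x)=C_p-pM(1-e^{-x/M}),\qquad C_p=\frac{\big(p(\rho+b+\sigma^2/2)+1\big)^2}{4c\rho}.
\]
We have $g_{p,M}\ge C_p-px$ and $h(-g_{p,M}')\ge1-x$. Since $r\ge0$, also $Lg_{p,M}\le p(b+\sigma^2/2)x$. Hence $F[g_{p,M}]\ge1$. In the same way $g(x):=C_1-x$ satisfies $F[g]\ge1$.

The function $\ell(x)=\ln(1+1/x)+(b+\sigma^2/2)/\rho$ is positive and decreasing, with $L\ell\le b+\sigma^2/2\le\rho\ell$. As $h$ is nondecreasing,
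\begin{equation}\label{ell}
F[\phi-\eta\ell]\le F[\phi]\le F[\phi+\eta\ell]\qquad(\phi\in\cW,\ \eta>0).
\end{equation}

Finally, let $\chi\in\cW$ equal $1$ on $(0,1]$ and solve $L\chi+\chi'=\rho\chi$ on $(1,\infty)$. This is the equation of $\psi$ with the rate $r+1$. So $\chi'>0$ on $(1,\infty)$, and $\chi\asymp\psi$ on $[1,\infty)$ by Lemma \ref{ric}. When \eqref{test} holds, set
\[
Q(x)=\frac c\rho\big(x^2+2\chi(x)N(x)\big),\qquad N(x)=\int_x^\infty\frac{y\,dy}{\chi(y)} .
\]
Then $-g\le cx^2/\rho\le Q\le C(1+\Gamma)$. Moreover $Q'=\frac{2c}\rho\chi'N$, and
\[
LQ+Q'=\frac{2c}\rho\Big(N(L\chi+\chi')-\frac{ax\chi'}\chi\Big)\le2c\chi N=\rho Q-cx^2 .
\]
Since $h(p)\le p$, it follows that
\begin{equation}\label{Q}
F[-Q-\eta\chi]\le0\qquad(\eta\ge0).
\end{equation}

\begin{lemma}\label{ode}
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $\alpha>0$ and let $q$ be continuous. For any data $f(\alpha)\in\RR$ and $f'(\alpha)<0$, the equation $F[f]=q$ has a solution $f\in\cW$ on $[\alpha,\infty)$ with $f'<0$.
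\item For $n\ge2$ there is a solution $f_n\le g$ of $F[f_n]=0$ on $[1/n,n]$, with $f_n'<0$ and $f_n=g$ at both endpoints.
\item Consider solutions of $F[f]=0$ with $f'<0$, defined on intervals that exhaust $(0,\infty)$ and locally uniformly bounded. A subsequence converges in $C^1_{\rm loc}$ to such a solution on $(0,\infty)$. This remains true if their weights in \eqref{div} vary and converge locally uniformly to $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $Y=-\omega f'$, the equation $F[f]=q$ becomes
\begin{equation}\label{sys}
f'=-\frac Y\omega,\qquad Y'=\frac\omega a\Big(q-\rho f-cx^2-h\big(Y/\omega\big)\Big).
\end{equation}
The right-hand sides are continuous in $x$ and locally Lipschitz in $(f,Y)\in\RR\times(0,\infty)$.

(i) On a bounded interval of existence, $f\le f(\alpha)$, so $Y'>0$ whenever $Y$ is small. Thus $Y$ stays away from $0$. Then $Y'\le C(1+|f|)$, and Gronwall's inequality excludes blow-up.

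(ii) Solve \eqref{sys} with $q=0$, $f(1/n)=g(1/n)$ and $f'(1/n)=-p$. If $p=1$, then $F[f]-F[g]\le-1$ gives $f>g$ just to the right of $1/n$, as in the proof of Lemma \ref{max}(i). By Lemma \ref{max}, $f(n)>g(n)$. On $[1/n,n]$ we have $Y'\ge-C(1+Y)$ with $C$ independent of $p$, so $f(n)\to-\infty$ as $p\to\infty$. By continuous dependence, some $p$ gives $f(n)=g(n)$. Then $f\le g$ by Lemma \ref{max}.

(iii) Fix $0<\alpha<\alpha'<\beta$, and let $\gamma$ bound $|\rho f+cx^2|$ on $[\alpha,\beta]$. On this interval $Y'<0$ when $Y/\omega\ge e^\gamma$, and $Y'\ge\omega/a$ when $Y/\omega\le e^{-\gamma-2}$. By the mean value theorem, $Y\le C$ somewhere in $(\alpha,\alpha')$. Hence, on $[\alpha',\beta]$,
\[
\min\Big\{e^{-\gamma-2}\min_{[\alpha,\beta]}\omega,\ \int_\alpha^{\alpha'}\frac\omega a\Big\}\le Y\le C .
\]
The claim follows from \eqref{sys} and the Arzel\`a-Ascoli theorem.
\end{proof}

We turn to the dynamics. With $Z_t=e^{\sigma W_t-(b+\sigma^2/2)t}$, a solution of \eqref{sde} satisfies, for $t\ge t_0$,
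\begin{equation}\label{var}
x(t)=x(t_0)\frac{Z_t}{Z_{t_0}}+\int_{t_0}^t\frac{Z_t}{Z_s}\big(u(s)+r(x(s))\big)ds .
\end{equation}
In particular $x(t)>0$ for $t>0$. By the occupation times and It\^o-Tanaka formulas \citep[Chapter VI]{RY}, the path spends no time in Lebesgue null sets, and It\^o's formula holds for functions in $\cW$. If $\phi\in\cW$ and $\phi'<0$, it reads
\begin{equation}\label{ito}
d\big(e^{-\rho t}\phi(x(t))\big)=-e^{-\rho t}\big(\ln u-cx^2+F[\phi]+\Delta_\phi\big)dt+e^{-\rho t}\sigma x\phi'\,dW_t .
\end{equation}
Here $\Delta_\phi=-u\phi'-\ln u-h(-\phi')\ge0$, with equality exactly when $u=-1/\phi'$. Put $\tau_n=n\wedge\inf\{t:x(t)\ge n\}$. If $\phi$ is locally Lipschitz on $[0,\infty)$, the stochastic integral stopped at $\tau_n$ is a martingale. When $x(0)=0$, we apply \eqref{ito} from a time $t_0>0$ and let $t_0\downarrow0$.

The next estimate gives both the necessity of \eqref{test} and the transversality condition.

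\begin{lemma}\label{cost}
Let $\kappa=\int_0^\infty e^{-\rho t}\PP[Z_t>1]dt>0$. For every admissible pair and every bounded stopping time $\tau$ with $x(\tau)>0$,
\[
\EE\int_\tau^\infty e^{-\rho t}x^2(t)\,dt\ge\kappa\,\EE\big[e^{-\rho\tau}\Gamma(x(\tau))\big].
\]
\end{lemma}

\begin{proof}
For $y>0$ let $T_y=\inf\{t\ge\tau:x(t)\ge y\}$. Since $L\psi+u\psi'\ge\rho\psi$, the process $e^{-\rho t}\psi(x(t))$ is a bounded submartingale between $\tau$ and $T_y$ on the event $\{x(\tau)<y\}$. Off this event, $T_y=\tau$. Hence
\[
\EE\big[e^{-\rho T_y}\big]\ge\EE\big[e^{-\rho\tau}\min\{1,\psi(x(\tau))/\psi(y)\}\big].
\]
By \eqref{var}, $x(t)\ge yZ_t/Z_{T_y}$ for $t\ge T_y$. The strong Markov property of $W$ gives
\[
\EE\int_\tau^\infty e^{-\rho t}\mathbf 1\{x(t)>y\}dt\ge\kappa\,\EE\big[e^{-\rho T_y}\big].
\]
Multiply by $2y$ and integrate over $y>0$.
\end{proof}

\begin{lemma}\label{ver}
Let $\phi\in\cW$ be locally Lipschitz on $[0,\infty)$, with $\phi'<0$, $F[\phi]\ge0$ and $\phi\ge-C(1+\Gamma)$. For every admissible pair with $J(x;u)>-\infty$,
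\[
\phi(x)\ge J(x;u)+\EE\int_0^\infty e^{-\rho t}\big(F[\phi]+\Delta_\phi\big)dt .
\]
\end{lemma}

\begin{proof}
For such a pair, $\EE\int_0^\infty e^{-\rho t}(|\ln u|+x^2)dt<\infty$. Lemma \ref{cost} then gives $\EE[e^{-\rho\tau_n}(1+\Gamma(x(\tau_n)))]\to0$. Integrate \eqref{ito} up to $\tau_n$, take expectations and let $n\to\infty$.
\end{proof}

It is convenient to write the equation in terms of the slope. Set
\[
H(x,p)=h(p)-m(x)p,\qquad G_\phi(x)=-\rho\phi(x)-cx^2 .
\]
With $P=-\phi'$, the equation $F[\phi]=0$ is
\begin{equation}\label{P}
aP'=G_\phi-H(x,P).
\end{equation}

\begin{lemma}\label{feed}
Let $\phi\in\cW$ satisfy $\phi'<0$, $F[\phi]=0$ and $\phi\le g$ on $(0,\infty)$. Then $\phi$ extends to a locally Lipschitz function on $[0,\infty)$. For every $x\ge0$ there is an admissible pair with $u(t)=-1/\phi'(x(t))$ for $t>0$ and $J(x;u)\ge\phi(x)$.
\end{lemma}

\begin{proof}
\emph{The slope near zero.} As $\phi$ is decreasing and bounded above, $P$ is integrable on $(0,1)$. Choose $p_0$ with $h(p_0)=2-\rho\phi(1)$, and let $x_0=\min\{1,1/(bp_0)\}$. On $(0,x_0]\cap\{P\ge p_0\}$, equation \eqref{P} gives $aP'\le bxP-2$, which is nonpositive if also $P\le2p_0$. So if $P(x_1)>p_0$ for some $x_1\le x_0$, then $P>p_0$ on $(0,x_1]$. On that interval
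\[
\tfrac12\sigma^2(xP)'\le\big(b+\tfrac12\sigma^2\big)P-2/x .
\]
This forces $xP(x)\to\infty$ as $x\to0$, which contradicts integrability. Hence $P\le p_0$ on $(0,x_0]$.

\emph{The case $x>0$.} Put $\bar u=1/P$, and let $S$ be a primitive of $\exp(\int_1^x(m-\bar u)/a)$. Under $X=S(x)$, equation \eqref{sde} with $u=\bar u(x(t))$ is equivalent to $dX=\varsigma(X)dW$, where $\varsigma(S(x))=\sigma xS'(x)$. The function $\varsigma$ is positive, continuous and locally of bounded variation. \cite{Na} proved pathwise uniqueness for diffusion coefficients that are bounded, bounded away from zero and locally of bounded variation. By localisation and the Yamada-Watanabe theorem, there is a unique strong solution until $x(\cdot)$ leaves $(0,\infty)$. By \eqref{var}, it cannot leave through $0$.

It\^o's formula for $\phi(x)+x/2$, which is at most $C_1-x/2$, gives
\[
\EE\int_0^{\tau_n}e^{-\rho t}\Big(cx^2-\ln u+\frac{u+r(x)-(\rho+b)x}2\Big)dt+\frac12\EE\big[e^{-\rho\tau_n}x(\tau_n)\big]\le C_1-\phi(x).
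\]
The expression in parentheses is at least $cx^2/2+|\ln u|-C$. So the solution does not explode, and $\EE\int_0^\infty e^{-\rho t}(x^2+|\ln u|)dt<\infty$. The pair is therefore admissible. By \eqref{ito},
\[
\phi(x)\le\EE\int_0^{\tau_n}e^{-\rho t}(\ln u-cx^2)dt+C_1\EE\big[e^{-\rho\tau_n}\big]\longrightarrow J(x;u).
\]

\emph{The case $x=0$.} It suffices to construct a solution, since the last paragraph then applies unchanged. By pathwise uniqueness, the solutions $x^n$ started at $1/n$ decrease to a process $x^0$. The function $\bar u$ is bounded away from zero on bounded sets. So by \eqref{var}, for $0<t_0<T$, all the $x^n$ stay in one random compact subset of $(0,\infty)$ during $[t_0,T]$.

Dominated convergence for stochastic integrals lets us pass to the limit in $dS(x^n)=\sigma x^nS'(x^n)dW$. Thus $x^0$ is continuous and solves the equation on $[t_0,\infty)$. Since $0\le x^0\le x^n$ for all $n$, we have $x^0(0+)=0$. Now let $t_0\downarrow0$, using monotone convergence for the integral of $\bar u+r$.
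\end{proof}

\noindent{\bf Proof of Theorem \ref{main}}\\
\emph{(a) implies (b).} If \eqref{test} fails, then $\Gamma\equiv\infty$. Lemma \ref{cost} with $\tau=1$ gives $J=-\infty$ for every admissible pair.

\emph{(c) implies (a).} Let $\eta>0$. By \eqref{subc}, $w\le g_{p,M}+\eta\ell$ at points arbitrarily close to $0$ and at arbitrarily large points. By \eqref{ell} and Lemma \ref{max}, this holds everywhere. Letting $\eta\to0$ and $M\to\infty$ gives
\begin{equation}\label{lin}
w(x)\le C_p-px\qquad(x>0,\ p\ge1).
\end{equation}
In particular $w\le g$, so $w\le f_n$ on $[1/n,n]$ by Lemma \ref{max}. As $f_n$ is decreasing, $w(R)\le f_n\le g$ on $[1/n,R]$ whenever $1\le R\le n$. Lemma \ref{ode}(iii) yields a solution $\phi$ with $w\le\phi\le g$, and Lemma \ref{feed} gives
\begin{equation}\label{wV}
w\le\phi\le V\quad\text{on }(0,\infty).
\end{equation}

\emph{(b) implies (c), (i) and (iii).} By \eqref{Q} and Lemma \ref{max}, $-Q\le f_n\le g$. Lemma \ref{ode}(iii) yields a solution $\phi$ with $-Q\le\phi\le g$. Lemma \ref{feed} gives $\phi\le V$ and Lemma \ref{ver} gives $\phi\ge V$. So $V=\phi$, and the pair of Lemma \ref{feed} is optimal. Part (i) follows with Lemma \ref{max}, and (c) holds with $w=V$.

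By Lemma \ref{ver}, every optimal pair has $\Delta_V=0$ a.e. Conversely, if $\Delta_V=0$ a.e., the estimates in the proof of Lemma \ref{feed} give $J(x;u)\ge V(x)$.

\emph{Part (ii).} The upper bound follows from $-V\le Q$. For the lower bound, \eqref{var} and Tonelli's theorem give $\EE\int_0^\infty e^{-\rho t}u\,dt\le(\rho+b)\EE\int_0^\infty e^{-\rho t}x\,dt$. Using $\ln u\le u$ along an optimal pair, and then Lemma \ref{cost} with $\tau=0$, we get
\[
V(x)\le C-\frac c2\,\EE\int_0^\infty e^{-\rho t}x^2(t)dt\le C-\frac{c\kappa}2\Gamma(x).
\]
By \eqref{test}, $\psi\to\infty$, and $\Gamma/\psi\to0$ by dominated convergence.

\emph{Part (iv).} Let $p_*$ be the zero of the decreasing function $G_V(0)-r(0)p-h(p)$, and fix $\eps>0$. The slope $P=-V'$ is bounded near $0$. So by \eqref{P} there is $\eta>0$ such that, on $(0,\eta)$, we have $aP'\le-\eta$ where $P>p_*+\eps$, and $aP'\ge\eta$ where $P<p_*-\eps$. If either condition on $P$ held at some $x_1<\eta$, it would hold on all of $(0,x_1]$. Since $\int_0^{x_1}dx/a=\infty$, $P$ would be unbounded or negative. Hence $P(0+)=p_*$.\qed\\

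\noindent{\bf Proof of Theorem \ref{comp}}\\
The conditions are necessary because $V\le g$ and $V=o(\psi)$. Sufficiency in (i) is \eqref{wV}. Let $v$ be a supersolution satisfying \eqref{supc}.

First, $v$ is nonincreasing. Indeed, suppose $v(x_1)<v(x_2)$ with $x_1<x_2$. For small $\eta>0$, the function $v-\eta\ln(x-x_1/2)$ attains its minimum over $(x_1/2,x_2]$ in the interior. The test function is increasing, so $F=-\infty$ there, a contradiction. In particular $v$ is bounded below near $0$.

Fix $x_1,\eps>0$ and put $\theta(x)=\min\{1,(x-x_1)^+\}$. By Lemma \ref{ode}(i), there is $f\in\cW$ on $(0,\infty)$ with $f'<0$, $f=V$ on $(0,x_1]$ and $F[f]=\rho\eps\theta$. We claim that
\begin{equation}\label{drop}
\limsup_{x\to\infty}f(x)/\chi(x)<0 .
\end{equation}
If not, then for each $\eta>0$ we have $f\ge-Q-\eta\chi$ on $(0,x_1]$ and at arbitrarily large points. By \eqref{Q} and Lemma \ref{max}, this holds everywhere, and so $f\ge-Q$. Lemma \ref{ver}, applied to an optimal pair from $x_1$, gives
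\[
V(x_1)=f(x_1)\ge V(x_1)+\rho\eps\,\EE\int_0^\infty e^{-\rho t}\theta(x(t))dt .
\]
The last expectation is positive because $x(t)\ge x_1Z_t$. This contradiction proves \eqref{drop}.

For $\eta>0$, the function $\phi=f-\eps-\eta\ell$ satisfies $F[\phi]\le\rho\eps(\theta-1)\le0$, by \eqref{ell}. It lies below $v$ near $0$. By \eqref{drop}, \eqref{supc} and $\chi\asymp\psi$, it also lies below $v$ at arbitrarily large points. Lemma \ref{max} gives $v(x_1)\ge V(x_1)-\eps-\eta\ell(x_1)$. Let $\eta,\eps\to0$.

Finally, the only test functions applied to $w$ and $v$ were, up to constants, $g_{p,M}+\eta\ell$, $f_n$, a logarithm and $f-\eta\ell$. If $r$ is continuous, these are $C^2$ by \eqref{sys}.\qed\\

\noindent{\bf Proof of Corollary \ref{stab}}\\
We have $r\le\bar r$ a.e. Since $V^{\bar r}$ is decreasing, it is a subsolution for the rates $r_n$ and $r$. By Theorems \ref{main} and \ref{comp}, these rates satisfy \eqref{test}, and $V^{\bar r}\le V^{r_n}\le g$. The monotone functions $\int_1^xr_n$ converge locally uniformly, and an integration by parts shows that the weights in \eqref{div} do too. By Lemma \ref{ode}(iii), every subsequence has a further subsequence converging in $C^1_{\rm loc}$ to a solution $\phi$ for the rate $r$, with $V^{\bar r}\le\phi\le g$. Lemma \ref{ric} gives $\psi^{\bar r}\le C\psi^r$, so $\phi=o(\psi^r)$. By Theorem \ref{comp}, $\phi=V^r$.\qed\\

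We now prepare the proof of Theorem \ref{zero}, under Assumption \ref{A2}. We take $\sigma\le1$ and compute $C_p$ with $\sigma=1$, so that $g$ does not depend on $\sigma$. Note that $g\in\cS$, and put $V_*=\inf_{v\in\cS}v$. For $\gamma\in\RR$, let
\[
K(x,\gamma)=\{p>0:H(x,p)\ge\gamma\}.
\]
A Lipschitz function $v$ belongs to $\cS$ exactly when $-v'\in K(x,G_v)$ a.e.

The function $H(x,\cdot)$ is strictly concave. If $m(x)\le0$ it increases to $+\infty$. If $m(x)>0$ it has the maximum $-\ln m(x)$, attained at $1/m(x)$. Also $H(x,e^\gamma)=\gamma+1-m(x)e^\gamma$. Therefore $K(x,\gamma)$ is an interval, and
\begin{equation}\label{K}
K(x,\gamma)\ne\emptyset\iff m(x)e^\gamma\le1\iff e^\gamma\in K(x,\gamma).
\end{equation}
The slope $e^\gamma$ does not depend on $r$. This fact takes the place of continuity of the Hamiltonian.

Let $\cC$ be the class of nonincreasing functions $v$ on $(0,\infty)$ with the following three properties.
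\begin{enumerate}[label=\upshape(C\arabic*)]
\item $-C-Ax^2\le v\le C$ for some $C$ and some $0<A<c/\rho$.
\item $K(x,G_v(x))\ne\emptyset$ for a.e.\ $x$. We denote its endpoints by $p_-(x)\le p_+(x)\le\infty$.
\item $\int_x^yp_-\le v(x+)-v(y-)\le\int_x^yp_+$ for all $0<x<y$.
\end{enumerate}
Where $p_+$ is finite, we have
\begin{equation}\label{pp}
m>0,\qquad mp_+=1+\ln p_+-G_v\ge1 .
\end{equation}

\begin{lemma}\label{tent}
If $v\in\cC$ and $v\le V_*$, then $v(z-)=V_*(z)$ for every $z>0$.
\end{lemma}

\begin{proof}
Since $V_*$ is upper semicontinuous, $v(z-)\le V_*(z)$. For the converse, given $\eps>0$, we construct $w\in\cS$ with $w(z)=v(z-)+\eps$. Note that $K(x,G_v)\subset K(x,G_w)$ wherever $w\ge v$.

\emph{To the right of $z$.} Take $-w'=p_-$ on $(z,R)$ and $-w'=1$ on $(R,\infty)$. The slope is bounded, as $p_-\le e^{G_v}$. By (C3), $w\ge v$ on $(z,R]$. For $x\ge R$ and $R$ large, (C1) gives
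\[
G_w(x)\le\rho C+\rho x-(c-\rho A)x^2\le1-bx\le H(x,1).
\]

\emph{To the left of $z$.} If $w$ reaches the level $C_1$, it can be completed down to $0$ with slope $-1$, because $g+d\in\cS$ for $d\ge0$. Suppose $0\le x_1\le z$ and $\int_{x_1}^zp_+<\infty$. Choose $M\ge\sup_{(0,z)}e^{G_v}$ with $\int_{x_1}^z(p_+-M)^+\le\eps$, and take $-w'=p_+\wedge M$ on $(x_1,z)$. By \eqref{K} this slope lies in $K(x,G_v)$, and by (C3) we have $w\ge v$ a.e.\ on $(x_1,z)$.

Let $y$ be the infimum of all such $x_1$. If $\int_y^zp_+=\infty$, then $w(x_1)\ge C_1$ for $x_1$ close to $y$, and we are done. Otherwise take $x_1=y$, which finishes the construction if $y=0$.

In the remaining case, $y>0$ and $p_+$ is not integrable on any interval $(y-\eta,y)$. The first alternative in Assumption \ref{A2}(2) would make $p_+$ bounded there, so the second holds. Put $\gamma=-\rho v(z-)$, which bounds $G_v$ and $G_w$ from above to the left of $z$. For small $\eta$, we have $me^\gamma\le1$ a.e.\ on $(y-\eta,y)$. Let $\tilde p\le p_+$ be the right endpoint of $K(x,\gamma)$.

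Where $m\le0$, both $\tilde p$ and $p_+$ are infinite. Elsewhere write $p_+=t\tilde p$. Since $m\tilde p\ge1$,
\[
t-1-\ln t\le H(x,\tilde p)-H(x,p_+)=\gamma-G_v\le C .
\]
So $t$ is bounded, and $\tilde p$ is not integrable on $(y-\eta,y)$ either. Take $-w'=\tilde p\wedge M'$ there, with $M'\ge e^\gamma$ so large that $w(y-\eta)\ge C_1$.
\end{proof}

From now on we fix $A$ with $c/(\rho+2(b-b_0))<A<c/\rho$.

\begin{lemma}\label{det}
We have $V_0\le V_*$ and $V_0\in\cC$.
\end{lemma}

\begin{proof}
Let $v\in\cS$. By \eqref{K}, $me^{G_v}\le1$ a.e. By Assumption \ref{A2}(3) and the continuity of $G_v$, this holds everywhere on $(0,\infty)$. Let $\mathcal N$ be a Borel null set off which $v$ is differentiable and $H(x,-v')\ge G_v$. Along an admissible pair we claim that, for a.e.\ $t$,
\[
\ln u-cx^2+\frac d{dt}v(x(t))-\rho v(x(t))\le0 .
\]
When $x(t)\notin\mathcal N$, the left-hand side is at most $G_v-H(x,-v')\le0$. For a.e.\ $t$ with $x(t)\in\mathcal N$ we have $\dot x=0$. Then $u=m(x)$, and the left-hand side equals $\ln(me^{G_v})\le0$. If $J>-\infty$, then $\liminf_{T\to\infty}e^{-\rho T}x(T)=0$. Integrating the claim against $e^{-\rho t}$ gives $J\le v(x)$. Hence $V_0\le V_*\le g$.

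Any locally absolutely continuous path with $\dot x+m(x)>0$ a.e.\ is generated by the load $u=\dot x+m(x)$. The path $\dot x=r_0+1-(b-b_0)x$ has $u\ge1$, and it gives (C1). Resting at a point where $m>0$ gives $\rho V_0\ge\ln m-cx^2$, which is (C2) by \eqref{K}. By concatenation, every piece of path satisfies
\begin{equation}\label{dpp}
V_0(x(0))\ge\int_0^Te^{-\rho t}(\ln u-cx^2)dt+e^{-\rho T}V_0(x(T)).
\end{equation}
Moving to the right at a constant speed that tends to infinity shows that $V_0$ is nonincreasing. Write $P=-V_0'$, which exists a.e., and $G=G_{V_0}$.

\emph{The lower bound in (C3).} Let $z$ be a Lebesgue point of $m$ at which $V_0$ is differentiable, and let $\lambda>m(z)^+$. Move from $z$ to $z+\eps$ with $\dot x=\lambda-\min\{m(x),m(z)\}$. The load is at least $\lambda$, and the duration is $\eps/(\lambda-m(z))+o(\eps)$. Letting $\eps\to0$ in \eqref{dpp} gives
\begin{equation}\label{inf}
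G(z)\le(\lambda-m(z))P(z)-\ln\lambda .
\end{equation}
If $P(z)<p<p_-(z)$, then $\lambda=1/p$ is allowed, and \eqref{inf} gives $G(z)\le H(z,p)$, a contradiction. So $P\ge p_-$ a.e., and the lower bound follows from monotonicity.

\emph{The upper bound in (C3).} We may assume $\int_x^yp_+<\infty$. By \eqref{pp} and the local boundedness of $m$ and $G$, we have $m>0$ and $(1+|\ln m|)/m\le Cp_+$ a.e.\ on $(x,y)$. So for $\theta\in(0,1)$ we can cross any subinterval leftwards with the load $u=\theta m$. The path is the inverse of $\xi\mapsto\int_\xi^zd\zeta/((1-\theta)m(\zeta))$, where $z$ is the starting point. With $\theta=1/2$, \eqref{dpp} gives
\[
0\le V_0(z')-V_0(z)\le C\int_{z'}^zp_+\qquad(x<z'<z<y).
\]
Thus $V_0$ is absolutely continuous on $(x,y)$.

Let $z$ be a point of differentiability that is a Lebesgue point of $1/m$ and $(\ln m)/m$. Using the same paths with any $\theta$ and letting $z'\uparrow z$, we get \eqref{inf} for every $\lambda=\theta m(z)\in(0,m(z))$. If $P(z)>p_+(z)$, then $\lambda=1/P(z)$ is allowed, and it gives $G(z)\le H(z,P(z))$, a contradiction. So $P\le p_+$ a.e.\ on $(x,y)$.
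\end{proof}

For small $\sigma$, the bound $h(p)\le p$ and Assumption \ref{A2}(1) give $F[-C-Ax^2]\le0$, with $C$ independent of $\sigma$. By \eqref{wV} and \eqref{lin},
\begin{equation}\label{unif}
-C-Ax^2\le V_\sigma(x)\le C_p-px\qquad(x>0,\ p\ge1).
\end{equation}

\begin{lemma}\label{limit}
If $\sigma_n\to0$ and $V_n:=V_{\sigma_n}\to\hat V$ pointwise on $(0,\infty)$, then $\hat V\in\cC$ and $\hat V\le V_*$.
\end{lemma}

\begin{proof}
Write $P_n=-V_n'$, $G_n=G_{V_n}$, $G=G_{\hat V}$ and $a_n=\frac12\sigma_n^2x^2$. By \eqref{P}, $P_n$ is locally Lipschitz and
\[
E_n:=a_nP_n'=G_n-H(x,P_n).
\]

\emph{Step 1: $E_n\to0$ in measure on every compact interval $I\subset(0,\infty)$.} By \eqref{unif}, $\int_IP_n\le C$, so $|I\cap\{P_n>M\}|\le C/M$. There is $\delta>0$, independent of $n$, such that $E_n\ge1$ on $(0,\max I]\cap\{P_n\le\delta\}$. If $P_n(x)<\delta$ at some $x\in I$, then $P_n'\ge1/a_n$ on all of $(0,x)$, which contradicts $P_n>0$. So $P_n\ge\delta$ on $I$.

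Let $\Phi\in C_c(0,\infty)$ have the primitive $\Psi$, which is bounded. The functions $\Phi(P_n)E_n=a_n(\Psi(P_n))'$ are uniformly bounded on $I$ and tend to $0$ as distributions. Hence they tend to $0$ weakly-$*$ in $L^\infty(I)$. Apply this to $\Phi$, $h\Phi$ and $p\Phi(p)$, and use that $G_n\to G$ in $L^1(I)$. We get
\[
\int_I\Phi(P_n)E_n^2=\int_I\big(G_n-h(P_n)+mP_n\big)\Phi(P_n)E_n\longrightarrow0 .
\]
Taking $\Phi\ge0$ equal to $1$ on $[\delta,M]$, with $M$ large, proves the claim.

\emph{Step 2: $\hat V\in\cC$.} Property (C1) follows from \eqref{unif}. Along a subsequence, $H(x,P_n(x))\to G(x)$ a.e. This gives (C2), and also $p_-\le\liminf P_n\le\limsup P_n\le p_+$ a.e. Fatou's lemma yields the lower bound in (C3).

For the upper bound, assume $\int_x^yp_+<\infty$ and let $x<x'<y'<y$. We must exclude concentration of $P_n$. Let $\gamma$ bound $1+|G_n|$ on $[x,y]$ for all $n$. If $p=tp_+$ with $t\ge1$, then \eqref{pp} gives $\ln p\le(\ln t+1+\gamma)mp_+$. So there is $\Lambda$ such that $mp\ge3\ln p$ whenever $p\ge\Lambda p_+$.

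Let $M\ge e^\gamma$ and $B_n=(x,y)\cap\{P_n>M\}$. On $B_n$ we have $E_n\ge mP_n-2\ln P_n$. Considering separately the cases $P_n\ge\Lambda p_+$ and $P_n<\Lambda p_+$, we find
\begin{equation}\label{ui}
P_n\le\frac{P_nE_n}{\ln P_n}+3\Lambda p_+\qquad\text{on }B_n .
\end{equation}
For $M$ large there are $\alpha_n\in(x,x')$ and $\beta_n\in(y',y)$ at which $P_n\le M$. By the chain rule,
\[
\int_{B_n\cap(\alpha_n,\beta_n)}\frac{P_nE_n}{\ln P_n}\,\frac{d\xi}{\xi^2}=\frac{\sigma_n^2}2\int_{B_n\cap(\alpha_n,\beta_n)}\frac{P_n}{\ln P_n}P_n'\,d\xi=0 .
\]
Dividing \eqref{ui} by $\xi^2$ and integrating gives $\int_{B_n\cap(x',y')}P_n\le C\int_{B_n}p_+$. This tends to $0$ as $M\to\infty$, uniformly in $n$, because $|B_n|\le C/M$. The reverse Fatou lemma for $P_n\wedge M$ now gives $\hat V(x')-\hat V(y')\le\int_x^yp_+$. Let $x'\downarrow x$ and $y'\uparrow y$.

\emph{Step 3: $\hat V\le V_*$.} Let $v\in\cS$ and $\eta>0$, and put $w=v+\eta(\ln(1+1/x)+b/\rho)$. Since $m\le bx$, we have $H(x,-w')\ge H(x,-v')-\eta b\ge G_w$. It suffices to prove $\hat V\le w$.

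By \eqref{unif} with $p$ large, there is a compact interval $I\subset(0,\infty)$ outside which $V_n<w$ for all large $n$. Suppose $\hat V(z)-w(z)>2\eps>0$. For large $n$, let $(\alpha_n,\beta_n)\subset I$ be the component of $\{V_n-w>\eps\}$ containing $z$. We work on this interval, where $G_n\le G_w-\rho\eps$.

The function $\bar p=e^{G_w}$ is Lipschitz and positive on $I$, and $H(x,\bar p)\ge G_w$ by \eqref{K}. So there is $\delta'>0$, independent of $n$, such that $E_n\le-\rho\eps/2$ wherever $|P_n-\bar p|\le\delta'$. As $a_n\to0$, we have $(P_n-\bar p)'<0$ on that set for large $n$. Hence $P_n-\bar p$ cannot pass from nonpositive to positive values. Consequently either $P_n>\bar p$ on $(\alpha_n,z)$, or $P_n\le\bar p$ on $(z,\beta_n)$.

Off the set $D_n=I\cap\{|E_n|\ge\rho\eps\}$ we have $H(x,P_n)<G_w$. There $P_n$ lies outside the interval $K(x,G_w)$, which contains both $\bar p$ and $-w'$. So $P_n+w'$ has the sign of $P_n-\bar p$ off $D_n$. In the first case, $(V_n-w)'\le C\mathbf 1_{D_n}$ on $(\alpha_n,z)$, since $P_n>0$. In the second, $(V_n-w)'\ge-C\mathbf 1_{D_n}$ on $(z,\beta_n)$, since $P_n\le\bar p$. But $V_n-w$ equals $\eps$ at $\alpha_n$ and $\beta_n$, and exceeds $2\eps$ at $z$. In both cases $\eps\le C|D_n|$, which contradicts Step 1.
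\end{proof}

\noindent{\bf Proof of Theorem \ref{zero}}\\
Lemmas \ref{tent} and \ref{det} give $V_0(x-)=V_*(x)$. By \eqref{unif} and Helly's theorem, every sequence $\sigma_n\to0$ has a subsequence along which $V_{\sigma_n}$ converges pointwise to some $\hat V$. Lemmas \ref{tent} and \ref{limit} give $\hat V(x-)=V_0(x-)$ for all $x>0$. By monotonicity, $V_0(x+)\le\hat V(x)\le V_0(x-)$.\qed

\section{Examples}\label{examples}

\subsection{Unbounded recycling}

Let $\sigma>0$ and $\mu_*=b+(\rho-\sigma^2)/2$. For the rate $\mu x$, the equation $L\phi=\rho\phi$ has a solution $x^q$ with $q>0$, and $q>2$ exactly when $\mu<\mu_*$. Lemma \ref{ric} and Theorem \ref{main} give the following rule. If $\int_1^\infty|r(x)-\mu x|x^{-2}dx<\infty$, then $V$ is finite if and only if $\mu<\mu_*$.

The test \eqref{test} also resolves the critical slope. Suppose $\mu_*>0$ and $r(x)=\mu_*x-\lambda x/\ln x$ for large $x$. Put $\gamma=4\lambda/(\rho+2\sigma^2)$. For large $x$, the function $\phi=x^2(\ln x)^\gamma$ solves $L\phi=\rho\phi$ with the rate
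\[
bx+\frac{\rho\phi-a\phi''}{\phi'}=r(x)+O\Big(\frac x{\ln^2x}\Big).
\]
By Lemma \ref{ric}, $\psi\asymp\phi$ at infinity. Thus $V$ is finite if and only if $\lambda>(\rho+2\sigma^2)/4$, and then $-V\asymp x^2\ln x$. Here the value function lies outside the quadratic class of \cite{KL23}.

\subsection{The step function}

Let $y=\sqrt{(\rho+b)/(2bc)}$ and $B=(\ln(by)-cy^2)/\rho$. The number $B$ is the benefit of resting at $y$ without noise or recycling. Consider a deterministic pair that starts at $x\ge y$ and has $r(x(t))\ge\lambda by$ for all $t$. We claim that
\begin{equation}\label{gap}
J(x;u)\le B-\lambda/\rho .
\end{equation}
We may assume $J>-\infty$. Use $\ln u\le\ln(by)-1+u/(by)$ and $u\le\dot x+bx-\lambda by$, and integrate by parts. This gives
\[
J(x;u)\le\int_0^\infty e^{-\rho t}\Big(\ln(by)-1-\lambda+\frac{\rho+b}{by}x(t)-cx^2(t)\Big)dt-\frac1b .
\]
The integrand is largest when $x(t)=y$, and \eqref{gap} follows.

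Now take $r=2by\,\mathbf 1\{x>y\}$, which satisfies Assumption \ref{A2}. A path that starts above $y$ stays above $y$. Hence $V_0(y+)\le B-2/\rho$, while $V_0(y)\ge B$. So $V_0$ is discontinuous, and the convergence in Theorem \ref{zero} is not locally uniform, in contrast with the sigmoid case.

\subsection{Absence of a small noise limit}

\begin{propos}
For all $b,c,\rho>0$ there is a bounded rate $r$ such that $V_\sigma(x)$ has no limit as $\sigma\to0$, for every $x$ in a nondegenerate interval. This rate satisfies Assumption \ref{A2}, except that the second property fails at one point.
\end{propos}

\begin{proof}
Keep $y$ and $B$ as above. We choose $0=y_0<y_1<\dots$, increasing to $y$, by induction. Let $r=by/2$ on $[y,\infty)$. On $[y_j,y_{j+1})$, let $r=0$ for even $j$ and $r=2by$ for odd $j$. Let $r_n$ agree with $r$ off $[y_n,y)$ and equal $r(y_n)$ on $[y_n,y)$. Then $r_n$ depends only on $y_0,\dots,y_n$ and satisfies Assumption \ref{A2}.

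For odd $n$, a deterministic path cannot enter $(y_n,y)$ from above. By \eqref{gap}, $V_0^{r_n}\le B-1/(2\rho)$ on $(y,\infty)$. For even $n$, a path from $x>y$ can move to the left at speed $by/4$ and rest at a point just below $y$. So there is $\eta>0$, independent of $n$, such that $V_0^{r_n}\ge B-1/(8\rho)$ on $(y,y+3\eta)$.

Given $y_0,\dots,y_n$, Theorem \ref{zero} provides $0<\sigma_n<\min\{2^{-n},\sqrt{\rho+2b}\}$ with
\[
V^{r_n}_{\sigma_n}(y+\eta)<B-\frac2{5\rho}\quad(n\text{ odd}),\qquad V^{r_n}_{\sigma_n}(y+2\eta)>B-\frac1{5\rho}\quad(n\text{ even}).
\]
By Corollary \ref{stab}, if $y_{n+1}$ is close enough to $y$, this strict inequality persists for every rate with values in $[0,2by]$ that agrees with $r_n$ off $[y_{n+1},y)$. Choose such a $y_{n+1}\in((y_n+y)/2,y)$. The resulting rate $r$ then satisfies all these inequalities. Since $V_\sigma$ is decreasing,
\[
\limsup_{\sigma\to0}V_\sigma(x)-\liminf_{\sigma\to0}V_\sigma(x)\ge\frac1{5\rho}\qquad\text{for all }x\in[y+\eta,y+2\eta].\qedhere
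\]
\end{proof}

\end{document}
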